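\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\asconv}{\xrightarrow{a.s.}}
\newcommand{\pconv}{\xrightarrow{p}}
\newcommand{\dconv}{\xrightarrow{d}}
\newcommand{\avg}{\frac1n\sum_{t=1}^n}

\begin{document}
\begin{center}
{\Large\bf A short proof of asymptotic normality\\[3pt] for two-step expectile estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1em

\noindent\textbf{Abstract:}~~We give a short proof of the limit theorems of Fernandes, Henriques and Mendes (2026) for expectiles computed from the residuals of a volatility model. Secant slopes turn the expectile equation into an exact formula for the estimation error, whose denominator is bounded away from zero in every sample. Consistency, the rate of convergence and the Bahadur representation all follow from this formula. We also treat the quasi-likelihood step in full. The argument delivers asymptotic normality at an interior parameter under the conditions that these authors impose for consistency alone. For the Gaussian quasi-likelihood, the innovations need four moments instead of eight.

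\section{Introduction}

The search for a risk measure that is both coherent and elicitable leads to the expectiles of Newey and Powell (1987); see Ziegel (2016). When volatility changes over time, it is natural to fit a scale model by quasi-maximum likelihood (QML) and take the sample expectile of the residuals. Both steps converge at rate $\sqrt n$, so the error in the first one survives in the limit. Fernandes, Henriques and Mendes (2026), henceforth FHM, determine this limit. Their main theorem states that the residual expectile is asymptotically normal, with an explicit variance. They also prove strong consistency and a conditional Gaussian approximation for the one-step-ahead expectile.

The difficulty is that the expectile score has a kink and is evaluated at estimated residuals. FHM handle this by expanding the score uniformly over $n^{-1/2}$-neighborhoods of the true parameters. They bracket the root once to obtain consistency, and a second time to show that it falls in such a neighborhood. A separate approximation lemma removes the initial values from the expectile score and from the QML criterion, score and Hessian.

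We show that none of these steps is needed. The increment of the score between two points equals their difference times a secant slope, and this slope always lies between $\tau$ and $1-\tau$. The estimating equation can therefore be solved exactly for the estimation error, as in equation \eqref{eq:identity} below. What remains is to find the limits of two averages of slopes, and this requires no rate of convergence. In the QML step, we compare the criterion at two points and complete a square. The initial values then enter only through a convergent series, and the truncated volatility is never differentiated. The only limit theorems that we quote in proving the main result are the ergodic theorem and the central limit theorem for stationary martingale differences.

The shorter proof also uses fewer hypotheses. We dispense with FHM's fourth-order envelopes, their conditions on third derivatives of the likelihood and on derivatives of the truncated volatility, and their contraction condition for the forecast.

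Several earlier papers are close to ours. Gao and Song (2008) and Francq and Zako\"ian (2015) develop the two-step approach for value at risk and related measures. For observed data, Holzmann and Klar (2016) deduce the normality of sample expectiles from a general theorem on M-estimators, whereas Kr\"atschmer and Z\"ahle (2017) use a functional delta method. Ma, Peng and Zhang (2026) study residual expectiles in location-scale models, uniformly in $\tau$. They assume strong mixing and a positive conditional density, so their theorem does not cover the present setting, in which FHM's proof is the only one we know.

Our tools are classical, and the contribution lies in how they are combined. Secant slopes are the integral form of the mean value theorem, a familiar device for estimating equations. Our identity is a centered relative of the well-known expression of an expectile as a weighted mean. The control of sign changes by dominated convergence appears in Holzmann and Klar (2016) and in FHM, from whom we also take the expansion of the scale ratio. The QML step uses the compactness argument of Wald (1949) and the completion of the square found in Pollard (1985) and van der Vaart (1998, proof of Theorem 5.23). For the forecast we keep FHM's blocking argument, which is related to the sample splitting of Beutner, Heinemann and Smeekes (2021), and replace contraction by martingale convergence.

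Section \ref{sec:expectiles} introduces the secant slopes and the model. Section \ref{sec:estimation} derives the identity and states the theorems, and Section \ref{sec:conclusion} concludes. The assumptions and proofs are in Appendix \ref{sec:appendix}.

\section{Expectiles}\label{sec:expectiles}

Fix $\tau\in(0,1)$, and let $w_\tau(u)=|\mathbf 1(u<0)-\tau|$ and $\phi_\tau(u)=u\,w_\tau(u)$. Since $\phi_\tau$ is a primitive of $w_\tau$,
\begin{equation}\label{eq:secant}
\phi_\tau(v)-\phi_\tau(u)=W(u,v)\,(v-u),\qquad\text{where}\quad W(u,v)=\int_0^1w_\tau\big(u+z(v-u)\big)\,\mathrm dz.
\end{equation}
The function $w_\tau$ takes the values $\tau$ and $1-\tau$ and changes only at zero. Hence
\begin{equation}\label{eq:slopes}
\min\{\tau,1-\tau\}\le W(u,v)\le1,\qquad\text{and}\qquad W(u,v)=w_\tau(u)\quad\text{if }|v-u|<|u|.
\end{equation}
For an integrable random variable $L$, it follows that $\xi\mapsto\E\,\phi_\tau(L-\xi)$ is continuous and decreases at a rate bounded away from zero. Its unique root is the $\tau$-expectile of $L$.

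\subsection{Conditional expectiles}

Returns follow the scale model
\begin{equation}\label{eq:model}
y_t=\sigma_t(\theta_0)\,\eta_t,\qquad\sigma_t(\theta)=\sigma(y_{t-1},y_{t-2},\ldots;\theta),\qquad t\in\mathbb Z,
\end{equation}
with $\theta_0\in\Theta\subset\R^p$ and independent and identically distributed (iid) innovations $\eta_t$. Write $\sigma_t=\sigma_t(\theta_0)$, let $\mathcal F_t$ be the $\sigma$-field generated by $\{y_s:s\le t\}$, and let $\xi_0$ be the $\tau$-expectile of $\eta_t$. Because $\phi_\tau$ is positively homogeneous, the $\tau$-expectile of $y_{n+1}$ given $\mathcal F_n$ is $c_{n+1}=\sigma_{n+1}\xi_0$.

\section{Estimation of conditional expectiles}\label{sec:estimation}

We observe $y_1,\ldots,y_n$. Let $\widetilde\sigma_t(\theta)$ be $\sigma_t(\theta)$ with $y_0,y_{-1},\ldots$ replaced by fixed numbers. Given an instrumental density $h$, put $g(y,s)=\log\{h(y/s)/s\}$. The QML estimator $\widehat\theta_n$ is any measurable maximizer of $\sum_{t=1}^ng(y_t,\widetilde\sigma_t(\theta))$ over $\Theta$. The residuals are $\widehat\eta_t=y_t/\widetilde\sigma_t(\widehat\theta_n)$, and their expectile $\widehat\xi_n$ solves $\sum_{t=1}^n\phi_\tau(\widehat\eta_t-\widehat\xi_n)=0$.

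Let $\psi_t=\phi_\tau(\eta_t-\xi_0)$ and $W_{n,t}=W(\eta_t-\xi_0,\widehat\eta_t-\widehat\xi_n)$. By \eqref{eq:secant},
\[
\phi_\tau(\widehat\eta_t-\widehat\xi_n)=\psi_t+W_{n,t}\big\{(\widehat\eta_t-\eta_t)-(\widehat\xi_n-\xi_0)\big\}.
\]
The left-hand sides sum to zero, so in every sample
\begin{equation}\label{eq:identity}
\widehat\xi_n-\xi_0=\frac{\sum_{t=1}^n\psi_t+\sum_{t=1}^nW_{n,t}\,(\widehat\eta_t-\eta_t)}{\sum_{t=1}^nW_{n,t}}.
\end{equation}
The weights depend on $\widehat\xi_n$, but their bounds in \eqref{eq:slopes} do not. The estimation error is thus at most a constant times the sum of the absolute average score and the mean absolute error of the residuals.

\begin{theorem}[Consistency]\label{thm:consistency}
Under Assumptions \ref{a:innov} to \ref{a:smooth}, $\widehat\theta_n\asconv\theta_0$ and $\widehat\xi_n\asconv\xi_0$.
\end{theorem}

Each of our assumptions follows from FHM's assumption with the same number, taken with their moment index $r=2$. These are the conditions of their consistency theorem.

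We describe the limit law in their notation. Let $D_t=\partial_\theta\log\sigma_t(\theta_0)$ and $J_0=\E D_t$, and let $\Psi_0=\tau\Pr(\eta_t>\xi_0)+(1-\tau)\Pr(\eta_t\le\xi_0)$. Denote by $a(u)$ and $b(u)$ the first and second derivatives of $s\mapsto g(u,s)$ at $s=1$. The QML score is $s_t=a(\eta_t)D_t$, and $H_0=-\E[\partial^2_{\theta\theta'}g(y_t,\sigma_t(\theta_0))]$. Finally, set
\[
\sigma_\psi^2=\E\psi_t^2,\qquad\Sigma_\theta=H_0^{-1}\E(s_ts_t')H_0^{-1},\qquad\sigma_{\psi\theta}=H_0^{-1}\E(s_t\psi_t).
\]

\begin{theorem}[Asymptotic normality]\label{thm:normality}
Under Assumptions \ref{a:innov} to \ref{a:smooth}, with $\theta_0$ in the interior of $\Theta$,
\[
\sqrt n(\widehat\xi_n-\xi_0)\dconv\mathcal N(0,V_\xi),\qquad
V_\xi=\frac{\sigma_\psi^2}{\Psi_0^2}+\xi_0^2J_0'\Sigma_\theta J_0-2\frac{\xi_0}{\Psi_0}J_0'\sigma_{\psi\theta}.
\]
\end{theorem}

This is FHM's Theorem 2 without its two additional hypotheses, namely $r=4$ and their Assumption A9. For Gaussian $h$ we have $a(u)=u^2-1$, and their A9 requires $\E\eta_t^8<\infty$. We require $\E\eta_t^4<\infty$, without which $\Sigma_\theta$ is not finite. The $t_8$ innovations in their simulations satisfy the second moment condition but not the first.

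The forecast of $c_{n+1}$ is $\widehat c_{n+1}=\widetilde\sigma_{n+1}(\widehat\theta_n)\widehat\xi_n$. Take integers $m_n\to\infty$ with $m_n/n\to0$, and let $\mathcal H_n$ be generated by $\eta_{n-m_n+1},\ldots,\eta_n$. The distance $d_{BL}(P,Q)$ is the supremum of $|\int f\,\mathrm dP-\int f\,\mathrm dQ|$ over 1-Lipschitz functions with $|f|\le1$. It metrizes weak convergence on Euclidean spaces.

\begin{theorem}[Gaussian approximation for the forecast]\label{thm:forecast}
Under the conditions of Theorem \ref{thm:normality}, let
\[
V_{n+1}=\sigma_{n+1}^2\left[\frac{\sigma_\psi^2}{\Psi_0^2}+\xi_0^2(D_{n+1}-J_0)'\Sigma_\theta(D_{n+1}-J_0)+2\frac{\xi_0}{\Psi_0}(D_{n+1}-J_0)'\sigma_{\psi\theta}\right].
\]
For any nonnegative random variables $V^*_{n+1}=V_{n+1}+o_p(1)$, and in particular for $V_{n+1}$ itself,
\[
d_{BL}\Big(\mathcal L\big\{\sqrt n(\widehat c_{n+1}-c_{n+1})\,\big|\,\mathcal H_n\big\},\ \mathcal N(0,V^*_{n+1})\Big)\pconv0.
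\]
\end{theorem}

FHM's Theorem 3 also involves a variance $V_{n+1}^{[m_n]}$, given by the same formula after restarting the volatility recursion $m_n$ periods back. Their Assumption A11 postulates that the state of this recursion forgets its starting value geometrically, and that the volatility and its derivatives are locally Lipschitz in the state. Under that assumption, restarting changes the tight pair $(\sigma_{n+1},D_{n+1})$ by $o_p(1)$. The variance is a polynomial in this pair, so $V_{n+1}^{[m_n]}=V_{n+1}+o_p(1)$, and Theorem \ref{thm:forecast} contains their statement.

\section{Conclusion}\label{sec:conclusion}

The limit theory for residual expectiles reduces to identity \eqref{eq:identity}, because the slopes of the expectile score are bounded above and away from zero. Quantiles have no such property, so the argument does not carry over to value at risk. It does carry over to other first-step estimators, since Proposition \ref{prop:second} below asks only that they be strongly consistent. We have not revisited the estimation of the asymptotic variances or the verification of the assumptions in specific models, for which we refer to FHM.

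\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beutner, E., Heinemann, A. and Smeekes, S. (2021). A justification of conditional confidence intervals. \emph{Electronic Journal of Statistics} 15, 2517--2565.
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society} 12, 788--792.
\item Fernandes, M., Henriques, V. and Mendes, E. F. (2026). Estimation risk in conditional expectiles. arXiv:2609.02673.
\item Francq, C. and Zako\"ian, J.-M. (2015). Risk-parameter estimation in volatility models. \emph{Journal of Econometrics} 184, 158--173.
\item Gao, F. and Song, F. (2008). Estimation risk in GARCH VaR and ES estimates. \emph{Econometric Theory} 24, 1404--1424.
\item Holzmann, H. and Klar, B. (2016). Expectile asymptotics. \emph{Electronic Journal of Statistics} 10, 2355--2371.
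\item Kr\"atschmer, V. and Z\"ahle, H. (2017). Statistical inference for expectile-based risk measures. \emph{Scandinavian Journal of Statistics} 44, 425--454.
\item Ma, Y., Peng, H. and Zhang, F. (2026). Conditional expectile-based value-at-risk: Semiparametric estimation and inference. arXiv:2611.02716.
\item Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
\item Pollard, D. (1985). New ways to prove central limit theorems. \emph{Econometric Theory} 1, 295--313.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.
\item Ziegel, J. F. (2016). Coherence and elicitability. \emph{Mathematical Finance} 26, 901--918.
\end{list}}

\appendix
\section{Technical Appendix}\label{sec:appendix}
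\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Conditions and notation}

Let $A_t(\theta)=\sigma_t/\sigma_t(\theta)$ and $x_t(\theta)=-\log A_t(\theta)$, so that $\partial_\theta x_t(\theta_0)=D_t=-\partial_\theta A_t(\theta_0)$. We write $\delta_n=\widehat\theta_n-\theta_0$, $\bar\psi_n=n^{-1}\sum_{t=1}^n\psi_t$ and $\bar s_n=n^{-1}\sum_{t=1}^ns_t$. The letter $C$ stands for a nonrandom constant that may change from one occurrence to the next.

\begin{assumption}[Innovations]\label{a:innov}
The $\eta_t$ are iid with mean zero and variance one, $\eta_t$ is independent of $\mathcal F_{t-1}$, and $\Pr(\eta_t=\xi_0)=0$.
\end{assumption}

\begin{assumption}[Stationarity]\label{a:stat}
The solution $\{y_t\}$ of \eqref{eq:model} is strictly stationary and ergodic. It is causal: $y_t$ is a measurable function of $(\eta_t,\eta_{t-1},\ldots)$.
\end{assumption}

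\begin{assumption}[Parameters]\label{a:compact}
The set $\Theta$ is compact.
\end{assumption}

\begin{assumption}[Scale]\label{a:scale}
The function $\sigma$ is measurable. For every sequence of past values, it is continuous in $\theta$ on $\Theta$ and twice continuously differentiable on an open ball $\mathcal V$ centered at $\theta_0$. Almost surely, $\sigma_t(\cdot)$ and $\widetilde\sigma_t(\cdot)$ are bounded below on $\Theta$ by a constant $\underline\sigma>0$. For $\theta\ne\theta_0$, $\Pr\{\sigma_t(\theta)\ne\sigma_t\}>0$. The matrix $I_0=\E(D_tD_t')$ is positive definite.
\end{assumption}

\begin{assumption}[Initial values]\label{a:init}
Almost surely, $\sup_\Theta|\widetilde\sigma_t(\theta)-\sigma_t(\theta)|\le C_0\rho^t$ for all $t\ge1$, where $\rho\in(0,1)$ and $C_0$ is a finite random variable.
\end{assumption}

\begin{assumption}[Second moments]\label{a:mom}
We have $\E y_t^2<\infty$ and $\E B_t^2<\infty$, where
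\[
B_t=1+\sup_{\theta\in\mathcal V}\big\{\|\partial_\theta x_t(\theta)\|+\|\partial^2_{\theta\theta'}x_t(\theta)\|+\|\partial^2_{\theta\theta'}A_t(\theta)\|\big\}.
\]
\end{assumption}

\begin{assumption}[Identification]\label{a:ident}
On $(0,\infty)$, the map $s\mapsto\E g(\eta_t,s)$ has its unique maximum at $s=1$.
\end{assumption}

\begin{assumption}[Instrumental density]\label{a:smooth}
The density $h$ is positive and twice continuously differentiable. For some $\nu\ge1$, the function $M(u)=(1+|u|)^\nu$ satisfies $\E M(\eta_t)^2<\infty$ and
\[
|u(\log h)'(u)|+|u^2(\log h)''(u)|\le CM(u).
\]
In addition, $\E a(\eta_t)=0$ and $\kappa_h=-\E b(\eta_t)>0$.
\end{assumption}

To obtain these conditions from FHM's, take $\mathcal V$ inside their neighborhood $V$ and set $\nu=\max\{\nu_h,1\}$, where $\nu_h$ is their growth exponent. Raising the exponent to one costs nothing because $\E\eta_t^2=1$.

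\subsection{Auxiliary results}

Differentiation gives $\partial_sg(y,s)=a(y/s)/s$, $a(u)=-1-u(\log h)'(u)$ and $(a+b)(u)=-ua'(u)$. Hence $|a|+|b|\le CM$. The negative Hessian of $g(y_t,\sigma_t(\theta))$ at $\theta_0$ is
\[
\Gamma_t=-(a+b)(\eta_t)\,D_tD_t'-a(\eta_t)\,\partial^2_{\theta\theta'}x_t(\theta_0),\qquad\|\Gamma_t\|\le CM(\eta_t)B_t^2.
\]
As $\eta_t$ is independent of the past, this bound is integrable, and $H_0=\E\Gamma_t=\kappa_hI_0$ is positive definite.

Any fixed measurable function of $(y_t,y_{t-1},\ldots)$ is stationary and ergodic. By the ergodic theorem, its sample mean converges almost surely to its expectation whenever its positive part is integrable. If it is a square-integrable martingale difference, then $\sqrt n$ times its sample mean converges in law to the centered normal distribution with the same covariance matrix (Billingsley, 1961, with the Cram\'er--Wold device). Independence and $\E\psi_t=\E a(\eta_t)=0$ show that $Z_t=(\psi_t,\,s_t'H_0^{-1})'$ is such a martingale difference, so
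\begin{equation}\label{eq:clt}
\frac1{\sqrt n}\sum_{t=1}^nZ_t\dconv\mathcal N(0,\Sigma),\qquad
\Sigma=\begin{pmatrix}\sigma_\psi^2&\sigma_{\psi\theta}'\\ \sigma_{\psi\theta}&\Sigma_\theta\end{pmatrix}.
\end{equation}
By the Borel--Cantelli lemma, almost surely $|y_t|\le t$ for all large $t$. Therefore
\begin{equation}\label{eq:sum}
\sum_{t\ge1}C_0\rho^tM(y_t)<\infty\qquad\text{almost surely.}
\end{equation}

The first lemma below disposes of the remainders in both steps. The second records elementary bounds on the quasi-likelihood.

\begin{lemma}[Vanishing averages]\label{lem:avg}
For $\varepsilon\ge0$, let $f_t(\varepsilon)\ge0$ be stationary and ergodic in $t$ and nondecreasing in $\varepsilon$. Suppose that $\E\sup_\varepsilon f_t(\varepsilon)<\infty$ and that $f_t(\varepsilon)\to0$ almost surely as $\varepsilon\downarrow0$. If the nonnegative random sequences $\alpha_n$ and $\beta_t$ tend to zero almost surely, then $n^{-1}\sum_{t=1}^nf_t(\alpha_n+\beta_t)\asconv0$.
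\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Almost surely, there is a $T$ such that $\alpha_n+\beta_t\le\varepsilon$ for $n\ge t>T$. The first $T$ terms contribute $O(1/n)$ to the average, so its upper limit is at most $\E f_1(\varepsilon)$. This tends to zero with $\varepsilon$ by dominated convergence.
\end{proof}

\begin{lemma}[Likelihood bounds]\label{lem:lik}
Let $\ell(u,x)=-x+\log h(ue^{-x})-\log h(u)$ and $x^-=\max\{-x,0\}$. For all real $u$ and $x$,
\[
\text{(i)}\quad\ell(u,x)\le CM(u)(1+x^-),\qquad\qquad\text{(ii)}\quad\ell(u,x)-a(u)x\le CM(u)x^2.
\]
If $|x|\le1$, then (ii) also holds for the absolute value of its left-hand side.
\end{lemma}

\begin{proof}
Assumption \ref{a:smooth} and continuity near zero give $|(\log h)'(u)|\le C(1+|u|)^{\nu-1}$. It follows that $|\log h|\le CM$, and that $h\ge h(u)/C$ on the interval $[u,u+1/M(u)]$. Since $h$ integrates to one, the latter bound forces $h\le CM$. Thus $\log h(ue^{-x})\le C+\log M(u)+\nu x^-$, which proves (i).

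Next, $\ell(u,0)=0$, $\partial_x\ell=a(ue^{-x})$ and $\partial_x^2\ell=(a+b)(ue^{-x})$. Taylor's formula gives the two-sided bound for $|x|\le1$. For $|x|>1$, (ii) follows from (i) and $|a|\le CM$.
\end{proof}

\subsection{First-step QML estimation}

\begin{proposition}[First step]\label{prop:first}
Under Assumptions \ref{a:innov} to \ref{a:smooth}, $\delta_n\asconv0$. If $\theta_0$ is interior to $\Theta$, then $\delta_n=H_0^{-1}\bar s_n+o_p(n^{-1/2})$.
\end{proposition}

\begin{proof}
Put $\ell_t(\theta)=\ell(\eta_t,x_t(\theta))=g(y_t,\sigma_t(\theta))-g(y_t,\sigma_t)$ and $L_n=n^{-1}\sum_{t=1}^n\ell_t$. The error due to the initial values, $e_t(\theta)=g(y_t,\widetilde\sigma_t(\theta))-g(y_t,\sigma_t(\theta))$, is continuous in $\theta$. It satisfies $|e_t|\le CC_0\rho^tM(y_t)$, because $|\partial_sg(y,s)|\le CM(y)$ for $s\ge\underline\sigma$. By \eqref{eq:sum}, the series $\Delta(\vartheta,\theta)=\sum_{t\ge1}|e_t(\vartheta)-e_t(\theta)|$ is almost surely bounded and continuous on $\Theta^2$. As $\widehat\theta_n$ maximizes $nL_n+\sum_{t=1}^ne_t$,
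\begin{equation}\label{eq:nearmax}
L_n(\theta)-L_n(\widehat\theta_n)\le\Delta(\widehat\theta_n,\theta)/n\qquad\text{for all }\theta\in\Theta.
\end{equation}

\noindent\emph{Consistency.} On $\Theta$ we have $x_t(\theta)^-\le\log(\sigma_t/\underline\sigma)$, and $\E\sigma_t^2=\E y_t^2<\infty$. So $\sup_\Theta\ell_t$ is integrable by Lemma \ref{lem:lik}(i). Conditioning on $\mathcal F_{t-1}$ and using Assumptions \ref{a:scale} and \ref{a:ident} gives $\E\ell_t(\theta)<0$ for $\theta\ne\theta_0$. By continuity and monotone convergence, each such $\theta$ has a neighborhood $U$ in $\Theta$ with $\E\sup_U\ell_t<0$. For any $\varepsilon>0$, finitely many of these cover $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\varepsilon\}$. By the ergodic theorem, the supremum of $L_n$ over this set almost surely has a negative upper limit. But \eqref{eq:nearmax} with $\theta=\theta_0$ gives $\liminf L_n(\widehat\theta_n)\ge0$. Hence $\delta_n\asconv0$.

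\medskip\noindent\emph{Linear representation.} For $\theta_0+\delta\in\mathcal V$, define $R_t(\delta)$ by $R_t(0)=0$ and
\[
\ell_t(\theta_0+\delta)=s_t'\delta-\tfrac12\delta'\Gamma_t\delta+\|\delta\|^2R_t(\delta).
\]
By Taylor's theorem, $R_t$ is continuous, and $x_t=x_t(\theta_0+\delta)$ satisfies
\begin{equation}\label{eq:x}
|x_t|\le B_t\|\delta\|,\qquad|x_t-D_t'\delta|\le B_t\|\delta\|^2.
\end{equation}
Now write
\[
\|\delta\|^2R_t(\delta)=\{\ell(\eta_t,x_t)-a(\eta_t)x_t\}+a(\eta_t)(x_t-D_t'\delta)+\tfrac12\delta'\Gamma_t\delta.
\]
Lemma \ref{lem:lik} shows that $R_t(\delta)$ is bounded above by the integrable variable $K_t=CM(\eta_t)B_t^2$, and that $|R_t(\delta)|\le K_t$ if $B_t\|\delta\|\le1$. Lemma \ref{lem:avg} applies to $f_t(\varepsilon)=\min\{K_t,\sup_{\|\delta\|\le\varepsilon}|R_t(\delta)|\}$, and
\begin{equation}\label{eq:R}
R_t(\delta)\le f_t(\|\delta\|)\quad\text{always},\qquad|R_t(\delta)|\le f_t(\|\delta\|)\quad\text{if }B_t\|\delta\|\le1.
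\end{equation}

The quadratic $q_n(\delta)=\bar s_n'\delta-\frac12\delta'H_0\delta$ is maximal at $\delta_n^*=H_0^{-1}\bar s_n$, which tends to zero almost surely and is $O_p(n^{-1/2})$ by \eqref{eq:clt}. Since $\E B_t^2<\infty$, we have $\Pr(\max_{t\le n}B_t>\varepsilon\sqrt n)\le n\Pr(B_1^2>\varepsilon^2n)\to0$ for every $\varepsilon>0$. So, with probability tending to one, $B_t\|\delta_n^*\|\le1$ for all $t\le n$ and $\theta_0+\delta_n^*\in\Theta$. Then \eqref{eq:R}, Lemma \ref{lem:avg} and $n^{-1}\sum_{t=1}^n\Gamma_t\asconv H_0$ give
\[
L_n(\widehat\theta_n)\le q_n(\delta_n)+o_p(1)\|\delta_n\|^2,\qquad L_n(\theta_0+\delta_n^*)=q_n(\delta_n^*)+o_p(1/n).
\]
Insert these in \eqref{eq:nearmax}, noting that $\Delta(\widehat\theta_n,\theta_0+\delta_n^*)\to\Delta(\theta_0,\theta_0)=0$ and that $\|\delta_n\|^2\le2\|\delta_n-\delta_n^*\|^2+O_p(1/n)$. We obtain
\[
\tfrac12(\delta_n-\delta_n^*)'H_0(\delta_n-\delta_n^*)=q_n(\delta_n^*)-q_n(\delta_n)\le o_p(1)\|\delta_n-\delta_n^*\|^2+o_p(1/n).
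\]
As $H_0$ is positive definite, $\|\delta_n-\delta_n^*\|^2=o_p(1/n)$.
\end{proof}

\subsection{Bahadur representation}

\begin{proposition}[Second step]\label{prop:second}
Let Assumptions \ref{a:innov} to \ref{a:mom} hold, and compute the residuals from any estimator $\widehat\theta_n\in\Theta$ with $\delta_n\asconv0$. Then $\widehat\xi_n\asconv\xi_0$ and, almost surely,
\[
\widehat\xi_n-\xi_0=\{\Psi_0^{-1}+o(1)\}\,\bar\psi_n-\{\xi_0J_0+o(1)\}'\delta_n+O(1/n).
\]
\end{proposition}

\begin{proof}
All limits and orders in this proof hold almost surely. Let $X_t=1+B_t|\eta_t|$, which is integrable, and $\beta_t=\underline\sigma^{-2}C_0\rho^t|y_t|$, which is summable by \eqref{eq:sum}. Assumptions \ref{a:scale} and \ref{a:init} give $|\widehat\eta_t-A_t(\widehat\theta_n)\eta_t|\le\beta_t$. Once $\widehat\theta_n\in\mathcal V$, Taylor's formula for $A_t$ therefore yields
\begin{equation}\label{eq:resid}
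|\widehat\eta_t-\eta_t+\eta_tD_t'\delta_n|\le X_t\|\delta_n\|^2+\beta_t.
\end{equation}
Substituting in \eqref{eq:identity},
\begin{equation}\label{eq:linear}
\Big(\avg W_{n,t}\Big)(\widehat\xi_n-\xi_0)=\bar\psi_n-\Big(\avg W_{n,t}\eta_tD_t\Big)'\delta_n+O\big(\|\delta_n\|^2+1/n\big).
\end{equation}
By \eqref{eq:slopes}, the first average is at least $\min\{\tau,1-\tau\}$, and the second has norm at most $n^{-1}\sum_{t=1}^nX_t=O(1)$. Since $\bar\psi_n\to0$ and $\delta_n\to0$, we conclude that $\widehat\xi_n\to\xi_0$.

It remains to find the limits of the two averages. Let $w_t=w_\tau(\eta_t-\xi_0)$ and $\alpha_n=\|\delta_n\|+\|\delta_n\|^2+|\widehat\xi_n-\xi_0|$, so that $\alpha_n\to0$. By \eqref{eq:slopes} and \eqref{eq:resid}, $W_{n,t}$ can differ from $w_t$ only if
\[
|\eta_t-\xi_0|\le|\widehat\eta_t-\eta_t|+|\widehat\xi_n-\xi_0|\le(\alpha_n+\beta_t)X_t.
\]
Because $\Pr(\eta_t=\xi_0)=0$, Lemma \ref{lem:avg} applies to $f_t(\varepsilon)=X_t\mathbf 1\{|\eta_t-\xi_0|\le\varepsilon X_t\}$. It gives $n^{-1}\sum_{t=1}^n|W_{n,t}-w_t|X_t\to0$, so we may replace $W_{n,t}$ by $w_t$ in both averages. Their limits are then $\E w_t=\Psi_0$ and $\E(w_t\eta_t)J_0=\xi_0\Psi_0J_0$, where we use independence and $\E[w_t(\eta_t-\xi_0)]=\E\psi_t=0$. Dividing \eqref{eq:linear} by the first average finishes the proof.
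\end{proof}

\subsection{Consistency and asymptotic distribution of the unconditional expectile}

\begin{proof}[Proof of Theorems \ref{thm:consistency} and \ref{thm:normality}]
Theorem \ref{thm:consistency} consists of the first assertions of Propositions \ref{prop:first} and \ref{prop:second}. For interior $\theta_0$, both $\bar\psi_n$ and $\delta_n$ are $O_p(n^{-1/2})$ by \eqref{eq:clt} and Proposition \ref{prop:first}. The two representations then combine into
\begin{equation}\label{eq:influence}
\sqrt n(\widehat\xi_n-\xi_0)=\big(\Psi_0^{-1},\,-\xi_0J_0'\big)\frac1{\sqrt n}\sum_{t=1}^nZ_t+o_p(1).
\end{equation}
By \eqref{eq:clt}, the limit is centered normal with variance $(\Psi_0^{-1},-\xi_0J_0')\,\Sigma\,(\Psi_0^{-1},-\xi_0J_0')'=V_\xi$.
\end{proof}

\subsection{Conditional expectile forecast}

\begin{proof}[Proof of Theorem \ref{thm:forecast}]
Let $\Lambda_n=\sigma_{n+1}\big(\Psi_0^{-1},\,\xi_0(D_{n+1}-J_0)'\big)'$, so that $V_{n+1}=\Lambda_n'\Sigma\Lambda_n$. By stationarity, $\sigma_{n+1}$, $B_{n+1}$ and $\Lambda_n$ are $O_p(1)$. Assumption \ref{a:init} and \eqref{eq:x} give $\widetilde\sigma_{n+1}(\widehat\theta_n)=\sigma_{n+1}(1+D_{n+1}'\delta_n)+O_p(1/n)$. With Proposition \ref{prop:first} and \eqref{eq:influence}, this yields
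\[
T_n:=\sqrt n(\widehat c_{n+1}-c_{n+1})=\Lambda_n'\frac1{\sqrt n}\sum_{t=1}^nZ_t+o_p(1).
\]

We replace the two factors by independent ones. First, $Y_n=n^{-1/2}\sum_{t=1}^{n-m_n}Z_t$ is independent of $\mathcal H_n$ by causality. The omitted part of the normalized sum has second moment $O(m_n/n)$, so $Y_n\dconv\mathcal N(0,\Sigma)$. Second, $\Lambda_n$ is a fixed function of $(\eta_n,\eta_{n-1},\ldots)$, integrable by the Cauchy--Schwarz inequality. Put $\Lambda_n^\circ=\E(\Lambda_n\mid\mathcal H_n)$. Stationarity gives
\[
\E\|\Lambda_n^\circ-\Lambda_n\|=\E\big\|\E(\Lambda_0\mid\eta_0,\ldots,\eta_{1-m_n})-\Lambda_0\big\|\longrightarrow0.
\]
The convergence is L\'evy's upward theorem: along increasing $\sigma$-fields, the conditional expectations of an integrable variable converge in $L^1$ to its conditional expectation given the $\sigma$-field that they generate.

Consequently $T_n=\Lambda_n^{\circ\prime}Y_n+r_n$ with $r_n=o_p(1)$, and $V^\circ_{n+1}=\Lambda_n^{\circ\prime}\Sigma\Lambda_n^\circ$ equals $V^*_{n+1}+o_p(1)$. Given $\mathcal H_n$, the vector $\Lambda_n^\circ$ is constant and the law of $Y_n$ is unchanged. Hence
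\[
d_{BL}\big(\mathcal L(T_n\mid\mathcal H_n),\mathcal N(0,V^\circ_{n+1})\big)\le\E\big[\min\{2,|r_n|\}\mid\mathcal H_n\big]+(1+\|\Lambda_n^\circ\|)\,d_{BL}\big(\mathcal L(Y_n),\mathcal N(0,\Sigma)\big).
\]
The first term on the right tends to zero in mean, and the second is $O_p(1)\,o(1)$. Finally, $d_{BL}(\mathcal N(0,v),\mathcal N(0,v^*))\le|v-v^*|^{1/2}$ for $v,v^*\ge0$, so we may replace $V^\circ_{n+1}$ by $V^*_{n+1}$.
\end{proof}

\end{document}
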